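# Near-Optimal Binary Resource Allocation in Polynomial Time via Distributed Newton-like Neural Network Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed Newton-like neural network that Anderson and Martínez introduced for allocating a resource among on/off agents. Their main theorem gives convergence with probability one to some local minimizer of an energy function. It bounds neither the cost of the resulting allocation nor the time needed to find it. We show that, for every instance, the free parameters of the same dynamics can be set so that both are controlled. The trajectory converges with probability one to a nondegenerate local minimizer, without randomizing the temperature or the auxiliary variable. With probability $1-\delta$, its rounding comes within $\gamma\max_i p_i^2/8$ of the *global* binary optimum and stays there. Here $\gamma$ is the penalty coefficient and the $p_i$ are the agents' ratings. For integer data, the time required is polynomial in the number of agents, the magnitude of the data and $\log(1/\delta)$. The constant $1/8$ is sharp for these dynamics, and the allocation is exactly optimal when the ratings have equal magnitude. The results also hold for a one-hop implementation, whose design was left open.

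## 1 Introduction

A provider of demand response must decide which of many on/off devices to operate so that their total output follows a reference. It is attractive to let the devices make this decision by exchanging messages with their neighbors. The provider then needs to know how costly the decision can be and how long it takes. Both questions are harder than in convex dispatch, particularly when many devices are alike and only some of them should switch on.

A classical approach is to relax the binary constraints and round. With one resource, the relaxation has a solution with at most one fractional entry [4], which is a case of the Shapley–Folkman bounds in [5, 6]. When there are ties, such a solution must be singled out, for example by a random linear objective [6]. The multi-agent methods of [7, 8] obtain bounds of this type for mixed-integer linear programs. They assume uniqueness for a relaxed problem, and their guarantees hold after a finite but unspecified time.

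Hopfield networks [2] instead descend a nonconvex energy. Anderson and Martínez [1] combined this idea with the truncated Newton weighting of [3] to obtain a distributed algorithm, NNN-d. Their Theorem 10 states that NNN-d converges almost surely to a local minimizer of the energy when the initial decision and the temperature are random. Almost sure avoidance of saddles is known for many other methods [9, 10, 11, 12], but these results give no time bound, and escape can take exponential time [13]. Polynomial bounds are usually obtained by injecting noise [14], as Qin and Pu [15] recently did for nonconvex resource allocation. The conclusion there is approximate second-order stationarity. Recent work on relaxations of Ising problems also concerns local optimality [16]. To our knowledge, no global guarantee or time bound is available for NNN-d.

We make three contributions. First, we bound the global suboptimality of every local minimizer of the energy, for every concave design of the local costs and every temperature. Second, for weakly concave costs at low temperature, we strengthen [1, Theorem 10] to a global guarantee with a time bound (Theorem 11). The error does not depend on the number $n$ of agents, whereas the design recommended in [1] can lose order $n^2$. Third, we prove the same theorem for a one-hop algorithm, which answers the question in [1, Remark 12].

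The proof borrows three ideas. These are the Bregman function for Hessian gradient flows [19], invariant cones [18], and the comparison of exponential volume growth with linear displacement in mirror coordinates, which Cheung and Piliouras [17] used for learning in games. The value $\gamma\max_ip_i^2/8$ is the classical loss from rounding one entry. What is new is that these noise-free nonconvex dynamics attain it, resolving all ties by themselves, in polynomial time.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the canonical basis vectors, $A^\dagger$ for the pseudoinverse, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For $x\in[0,1]^n$, let
$$\chi_i=x_i(1-x_i),\qquad \phi(x)=\sum_i\chi_i .$$
The *rounding* $\hat x$ is a nearest point of $\{0,1\}^n$, with ties broken arbitrarily. Note that $|\hat x_i-x_i|\le2\chi_i$.

Let $L$ be the Laplacian of a connected undirected graph on $n\ge2$ nodes. Its nonzero eigenvalues lie in $[n^{-2},n]$; see [21] for the lower bound. Throughout, $K$ denotes either $L$ or an oriented incidence matrix, for which $KK^\top=L$. In both cases the range of $K$ is $\mathbf 1^\perp$, and its nonzero singular values lie in $[n^{-2},n]$.

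**Definition 1** ***(PT-inverse [3]).*** For $m>0$, the positive-definite truncated inverse of a symmetric matrix is obtained by replacing each eigenvalue $h$ with $1/\max\{m,|h|\}$.

## 3 Problem Statement and Relaxed Problem

Agent $i$ has an incremental cost $c_i\in\mathbb R$ and a rating $p_i\ne0$. (An agent with $p_i=0$ can decide on its own.) Given a reference $P_r$ and $\gamma>0$, the problem of [1] is, up to an additive constant,
$$\mathcal P1:\quad F^\star=\min_{x\in\{0,1\}^n}F(x),\qquad F(x)=c^\top x+\frac\gamma2(p^\top x-P_r)^2 .$$
Put $\bar p=\max_i|p_i|$. The local costs at fractional points are a design choice, and we use the same family as [1].

**Assumption 1** ***(Quadratic Cost Functions).*** The local costs are $f_i(x_i)=c_ix_i-\frac{a_i}2\chi_i$, with design parameters $a_i$.

Thus $f=F-\frac12\sum_ia_i\chi_i$ agrees with $F$ on $\{0,1\}^n$.

The relaxed problem minimizes $F$ over $[0,1]^n$. Fix a minimizer $x^\circ$, with value $F^\circ\le F^\star$. Its optimality conditions give, for $x\in[0,1]^n$,
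$$F(x)-F^\circ=\sum_i|\partial_iF(x^\circ)|\,|x_i-x_i^\circ|+\frac\gamma2\big(p^\top(x-x^\circ)\big)^2,\tag{1}$$
where $x_i^\circ\in\{0,1\}$ whenever $\partial_iF(x^\circ)\ne0$.

Let $\mathcal V$ consist of the values of $F$ at the vertices of the cube and its minima along the lines that contain edges. These are the numbers
$$F(v)\quad\text{and}\quad F(v)-\frac{(\partial_jF(v))^2}{2\gamma p_j^2},\qquad v\in\{0,1\}^n,\ 1\le j\le n.$$

**Definition 2** ***(Size of an Instance).*** A number $U\ge4$ is a *size* of $\mathcal P1$ if $n,|c_i|,|P_r|\le U$, if $|p_i|,\gamma\in[1/U,U]$, and if each of the following numbers is zero or has modulus at least $1/U$:

- (S1) $c_i/p_i-c_j/p_j$;
- (S2) $2|\partial_iF(o)|-\gamma\sum_{j:\,o_j=1/2}p_j^2$, for $o\in\{0,\frac12,1\}^n$;
- (S3) $q-q'$ and $q-q'-\gamma\bar p^2/8$, for $q,q'\in\mathcal V$.

The list is finite, so every instance has a size, and any larger number is also a size. Exact ties are allowed.

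**Lemma 3** ***(Size of Rational Instances).*** *We have $F^\circ\in\mathcal V$. If $c_i,p_i,P_r,\gamma$ are multiples of $1/N$ for an integer $N\geq1$, and their moduli and $n$ are at most $B$, then $\mathcal P1$ has a size $(BN)^{O(1)}$.*

All proofs are collected in the Appendix.

## 4 Centralized Energy Function

Let $T,\tau>0$ be the neuron parameters of [1], and call $\theta=T/\tau$ the temperature. The Hopfield energy on $(0,1)^n$ is
$$E(x)=f(x)+\theta S(x),\qquad S(x)=\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big]\in[-n,0].$$
With $u_i=\theta\log\frac{x_i}{1-x_i}$, we have
$$\nabla E=\nabla f+u,\qquad\nabla^2E=\gamma pp^\top+\operatorname{diag}(a_i+\theta/\chi_i).\tag{2}$$

The convergence theorems of [1] end at a local minimizer, so we first ask how good such a point is.

**Proposition 4** ***(Quality of Local Minimizers).*** *Let $a_i<0$ for all $i$, and let $\theta>0$. Every local minimizer $x\in(0,1)^n$ of $E$ satisfies*
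$$F(\hat x)-F^\star\le\frac12\sum_i|a_i|+\frac{\gamma\bar p^2}8\Big(1+4\theta\sum_i\frac1{|a_i|}\Big)^2 .$$

The prescription in [1] is $a_i<-\gamma\|p\|^2-4\theta$. Proposition 4 instead favors small $|a_i|$ and still smaller $\theta$. This choice does not remove the saddles, of which there can be exponentially many. The next section bounds the total delay that they cause.

## 5 Distributed Newton-like Neural Network

**Assumption 2** ***(Connectivity).*** The communication graph is undirected and connected.

Let $P=\operatorname{diag}(p)$. Introduce an auxiliary variable $y$, and put $z=(x,y)$ and $\sigma=Px+Ky-(P_r/n)\mathbf 1$. The distributed energy is
$$\widetilde E(z)=\sum_if_i(x_i)+\frac{n\gamma}2\|\sigma\|^2+\theta S(x)=E(x)+\frac{n\gamma}2\|\Pi\sigma\|^2.\tag{3}$$
The second equality follows from $\mathbf 1^\top\sigma=p^\top x-P_r$. The Hessian of $\widetilde E$ in $x$ is diagonal, and weighting by its PT-inverse gives the NNN-d dynamics
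$$\dot z=-M(x)\nabla\widetilde E(z),\qquad M=\operatorname{diag}(w_1,\dots,w_n,\alpha I),\tag{4}$$
$$w_i(x_i)=\frac{\chi_i}{T\max\{m,\ |a_i+n\gamma p_i^2+\theta/\chi_i|\}} .$$

For $K=L$, this is the algorithm of [1] with penalty coefficient $n\gamma$. The factor $n$ is absent in [1], but it is needed for minimization over $y$ to return the penalty of $\mathcal P1$. The component of $y$ in $\ker K$ is constant and has no effect, so we take $y\in\mathcal Y=(\ker K)^\perp$.

In the next two assumptions, $U$ is a size of $\mathcal P1$ and $k$ is a sufficiently large absolute constant.

**Assumption 3** ***(Choice of Parameters).*** We have $T,m,\alpha\in[1/U,U]$ and $a_i=-\mu$ for all $i$, where
$$0<\mu\le U^{-k},\qquad0<\theta\le\mu^k .$$

**Assumption 4** ***(Random Initial Decision).*** The value $y(0)$ is deterministic, with $\|y(0)\|\le U$. The value $x(0)$ has a density that is bounded by $r^{-n}$ and supported in $\mathcal B=[1/U,1-1/U]^n$.

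For example, $x(0)$ may be uniform on a cube of side $r$ around $\frac12\mathbf 1$. Any given $T,m,\alpha,y(0)$ can be accommodated by enlarging $U$, and $\theta$ is made small by increasing $\tau$.

Assumptions 1–4 hold for the rest of this section. We write $C$ for positive quantities bounded by $U^{O(1)}$, and $C_\mu$ for those bounded by $\mu^{-O(1)}$. Their values may change between occurrences. The exponents are absolute and independent of $k$. Hence finitely many requirements of the form $C\sqrt\mu\le1$ or $C_\mu\theta\le1$ can be met by taking $k$ large, and we use this without further comment.

Apart from local Lipschitz continuity, the only property of the weights that we need is
$$\chi_i^2/C\le w_i\le C\chi_i .\tag{5}$$

We begin with a deterministic estimate. Let $R(z)=\nabla\widetilde E^\top M\nabla\widetilde E$ be the rate at which energy is dissipated.

**Lemma 5** ***(Approach to the Relaxed Optimum).*** *Every solution of (4) exists for all $t\ge0$ and stays in a compact subset of $(0,1)^n\times\mathcal Y$. There is $t_0\le C_\mu$ such that every solution with $x(0)\in\mathcal B$ and the given $y(0)$ satisfies $\|u\|\le C$, $\int_0^\infty R\,dt\le C$, and, for $t\ge t_0$,*
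$$F(x)\le F^\circ+2n\mu,\qquad|p^\top(x-x^\circ)|\le C\sqrt\mu .\tag{6}$$
*The inequalities (6) also hold at every critical point of $\widetilde E$.*

This does not yet control $\hat x$, since many entries of $x$ may be fractional. We therefore examine the points where the trajectory can linger.

**Definition 6** ***(Quiet Points).*** A point $z$ is *quiet* if $R(z)\le\mu^{16}$. Its set of *undecided agents* is $\mathcal I(z)=\{i:\chi_i\ge\mu^4\}$.

**Lemma 7** ***(Structure of Quiet Points).*** *Let $z$ be quiet and $\mathcal I=\mathcal I(z)$. Let $\mathcal F$ be the affine space obtained by fixing the coordinates outside $\mathcal I$ at their rounded values. Then $f|_{\mathcal F}$ has a unique stationary point $\bar x$, and:*

*(a) $\|x-\bar x\|\le C\mu^3$ and $\|\Pi\sigma\|\le C\mu^8$;*

*(b) $\chi_i\ge1/C$ for $i\in\mathcal I$;*

*(c) $|\partial_if(x)|\ge\mu^2/C$ for $i\notin\mathcal I$.*

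**Lemma 8** ***(Finite and Nondegenerate Equilibria).*** *The function $\widetilde E$ has finitely many critical points in $(0,1)^n\times\mathcal Y$. At each of them, the Hessian is nonsingular and has exactly $\max\{|\mathcal I|-1,0\}$ negative eigenvalues.*

Call $v\in\{0,1\}^n$ *near-optimal* if
$$F(v)-F^\star\le\begin{cases}0,&\text{if }|p_1|=\dots=|p_n|,\\ \gamma\bar p^2/8,&\text{otherwise.}\end{cases}\tag{7}$$
Since the energy decreases, the next lemma shows that one suitable quiet time secures (7) forever.

**Lemma 9** ***(Rounding on a Sublevel Set).*** *Let $z$ be quiet, satisfy (6), and have $|\mathcal I(z)|\le1$. Then $\hat x'$ is near-optimal for every $z'=(x',y')$ with $\widetilde E(z')\le\widetilde E(z)$. If $\mathcal I(z)=\emptyset$, then also $\phi(x')\le C\mu$.*

It remains to show that such a time comes early. Let $\Theta(t)$ be the measure of the set of times in $[0,t]$ at which the trajectory is quiet with $|\mathcal I|\ge2$. Let $\mathcal A_t$ be the set of $x(0)\in\mathcal B$ whose trajectory is never quiet with $\mathcal I=\emptyset$ during $[t_0,t]$.

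**Lemma 10** ***(Total Delay near Saddles).*** *There is $\lambda=\mu/C$ such that, for all $t\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A_t}\,e^{\lambda\Theta(t)}\big]\le\Big(\frac{C(1+t)}r\Big)^ne^{\lambda t/2}.$$

The flow contracts in the directions of consensus and of total output, so Liouville's formula does not give this estimate. The proof uses an auxiliary $n$-dimensional map from which those contractions have been removed.

We can now state the main result.

**Theorem 11** ***(Global Guarantee for NNN-d).*** *There is an absolute constant $k$ such that, under Assumptions 1–4 and for either choice of $K$, the following hold.*

*(i) Every solution of (4) converges to a critical point of $\widetilde E$. The rounding of every local minimizer of $\widetilde E$ is near-optimal.*

*(ii) With probability one, the limit is a local minimizer with positive definite Hessian.*

*(iii) For every $\delta\in(0,1)$, with probability at least $1-\delta$, the allocation $\hat x(t)$ satisfies (7) simultaneously for all*
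$$t\ge\mu^{-k}\log\frac3{r\delta}.$$

A null set in the joint space can meet the plane $\{y=y(0)\}$ in positive $n$-dimensional volume. Part (ii) therefore does not follow from the stable manifold theorem alone. We prove it directly and use no result of [1].

**Corollary 12** ***(Polynomial Time).*** *Let $B\ge4$ bound $n$, $|c_i|$, $|p_i|$, $|P_r|$, $\gamma$, $\|y(0)\|$, $T^{\pm1}$, $m^{\pm1}$ and $\alpha^{\pm1}$. Let $x(0)\in[\frac14,\frac34]^n$ have density at most $r^{-n}$.*

*For integer data, there are $\mu,\theta\ge B^{-O(1)}$, depending only on $B$, for which the time in Theorem 11(iii) is $B^{O(1)}\log\frac3{r\delta}$.*

*For real data and $\epsilon\in(0,1)$, running (4) on suitably rounded data gives, with probability at least $1-\delta$,*
$$F(\hat x(t))\le F^\star+\gamma\bar p^2/8+\epsilon\qquad\text{for all }t\ge(B/\epsilon)^{O(1)}\log\tfrac3{r\delta}.$$

The proof of Lemma 5 also gives $\|\dot z\|\le C$, so these bounds do not come from a rescaling of time.

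**Remark 13** ***(One-Hop Algorithm).*** For $K=L$, the dynamics use two-hop information. Take instead the incidence matrix and $y(0)=0$, and let agent $i$ store $d_i=(Ky)_i$. With $\sigma_i=p_ix_i+d_i-P_r/n$ and neighbor set $\mathcal N_i$, the dynamics become
$$\dot x_i=-w_i(x_i)\big(f_i'(x_i)+n\gamma p_i\sigma_i+u_i\big),\qquad\dot d_i=-\alpha n\gamma\sum_{j\in\mathcal N_i}(\sigma_i-\sigma_j).$$
Each agent sends one scalar to its neighbors. The second equation is standard dynamic average consensus [20]. The algorithm keeps the quadratic penalty and the Newton-like weights, as requested in [1, Remark 12], and Theorem 11 applies to it.

**Remark 14** ***(Scope).*** Theorem 11 covers every instance, but only the parameter range of Assumption 3. The qualitative statement of [1] has no such restriction, and for other concave designs we add only Proposition 4. The exponent $k$ is large and has not been optimized. The time bound concerns the cost of $\hat x(t)$, not the distance from $z(t)$ to its limit.

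## 6 Examples

### 6.1 Comparison of Designs

Let $3\mid n$, $p_i=\gamma=1$, $c_i=0$ and $P_r=n/3$, so that $F^\star=0$. Take $a_i=a$ and $y(0)=0$. The line $\{x=\xi\mathbf 1,\ y=0\}$ is invariant, and on it
$$\partial_{x_i}\widetilde E=(a+n)\big(\xi-\tfrac12\big)+\frac n6+\theta\log\frac\xi{1-\xi}.$$

The prescription of [1] gives $a<-n$. The trajectory from $\xi=\frac12$ then decreases to an equilibrium with $u_i\le-n/6$. For fixed $a$ and small $\theta$, the Hessian (2) is positive definite there, so its basin is open. All $x(0)$ close enough to $\frac12\mathbf 1$, which is the initialization suggested in [1], therefore lead to $\hat x=0$. The error is $n^2/18$.

For $a\ge0$, the energy is strictly convex. Its minimizer has equal entries below $\frac12$, and the error is again $n^2/18$. Under Assumption 3, Theorem 11 gives error zero.

### 6.2 Sharpness of the Constant

Let $n=2$, $\gamma=1$, $p=(2b,b)$, $c=(0,1)$ and $P_r=b$, for an integer $b\ge2$. Then $F^\star=F(0,1)=1$ and $F^\circ=F(\frac12,0)=0$. By (6), every trajectory from $\mathcal B$ has $x_2\le4\mu$ for $t\ge t_0$. Its rounding is then $(0,0)$ or $(1,0)$, with error $b^2/2-1=\gamma\bar p^2/8-1$. Letting $b\to\infty$ shows that the constant $1/8$ in Theorem 11 cannot be reduced.

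## 7 Conclusion

With weakly concave local costs and a low temperature, NNN-d finds a binary allocation within a sharp additive constant of the global optimum. It does so in polynomial time for integer data of polynomial magnitude, and it needs only one-hop communication and a random initial decision. Open directions include practical exponents, discrete-time and annealed versions, and problems with several resources.

## Appendix

### Proofs of the Results

**Proof of Lemma 3.** Take an extreme point $x$ of the set of minimizers of $F$ on the cube. Suppose $x_i$ and $x_j$ are both fractional. The function $F$ is affine along $p_je_i-p_ie_j$, hence constant along it by minimality, and this contradicts extremality. So either $x$ is a vertex, or it has one fractional entry $j$ and $\partial_jF(x)=0$. In both cases $F^\circ\in\mathcal V$.

For the second claim, the formulas in (S1)–(S3) give rational numbers with denominators at most $(BN)^{O(1)}$. Also $|p_i|,\gamma\ge1/N$. ∎

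**Proof of Proposition 4.** At most one index has $a_i+\theta/\chi_i<0$. Indeed, two such indices would make the quadratic form of (2) negative on $p_je_i-p_ie_j$. All other indices have $\chi_i\le\theta/|a_i|$, so
$$\|\hat x-x\|_1\le\tfrac12+2\theta\sum_i|a_i|^{-1}.$$

Let $v$ solve $\mathcal P1$. Stationarity gives $\partial_iF(x)=|a_i|(x_i-\frac12)-u_i$. Since $u_i(\hat x_i-v_i)\ge0$, we get $\partial_iF(x)(\hat x_i-v_i)\le|a_i|/2$. Expanding $F$ around $x$ yields
$$F(\hat x)-F(v)\le\nabla F(x)^\top(\hat x-v)+\frac\gamma2\big(p^\top(\hat x-x)\big)^2,$$
and the two estimates give the claim. ∎

**Proof of Lemma 5.** We have $\frac d{dt}\widetilde E=-R$ and $\widetilde E\ge-C+\frac{n\gamma}2\|\sigma\|^2$. For $x(0)\in\mathcal B$, the initial energy is at most $C$. Hence $\int R\,dt$, $\|\sigma\|$, $\|y\|$ and $|\partial_{x_i}\widetilde E-u_i|$ are at most $C$. The last bound shows that $|u_i|$ decreases whenever it exceeds $C$, so $\|u\|\le C$. The trajectory thus stays in a compact set and exists for all time. Other initial conditions are handled in the same way, with constants depending on them.

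Let $x'=(1-2\varsigma)x^\circ+\varsigma\mathbf 1$, where $\varsigma=\mu/C$ is small enough that $F(x')\le F^\circ+n\mu/8$. Let $y'=-K^\dagger Px'$, so that $\Pi\sigma=0$ at $z'=(x',y')$. Then $\widetilde E(z')\le F^\circ+n\mu/4$. Since $\widetilde E+\frac\mu2\|x\|^2$ is convex, every $z$ satisfies
$$\nabla\widetilde E(z)^\top(z'-z)\le\widetilde E(z')-\widetilde E(z)+\frac{n\mu}2\le F^\circ+\frac{3n\mu}4-\widetilde E(z).\tag{8}$$

Along (4), the left side of (8) is the time derivative of
$$V(z)=\sum_i\int_{x_i'}^{x_i}\frac{\nu-x_i'}{w_i(\nu)}\,d\nu+\frac{\|y-y'\|^2}{2\alpha}\ge0 .$$
By (5), $V(z(0))\le C_\mu$ uniformly on $\mathcal B$. Integrating (8) and using that $\widetilde E$ decreases, we obtain
$$\widetilde E(z(t))\le F^\circ+\frac{3n\mu}4+\frac{C_\mu}t .$$
So $\widetilde E\le F^\circ+n\mu$ from some time $t_0\le C_\mu$ on. At a critical point, the same bound follows directly from (8). Finally, $F\le\widetilde E+n\theta$ and (1) give (6). ∎

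**Proof of Lemma 7.** *(a)* From (3),
$$\nabla_y\widetilde E=n\gamma K^\top\Pi\sigma,\qquad\nabla_x\widetilde E=\nabla f+u+n\gamma P\Pi\sigma .$$
Quietness gives $\|\Pi\sigma\|\le C\mu^8$. For $i\in\mathcal I$, (5) gives $w_i\ge\mu^8/C$, so $|\partial_{x_i}\widetilde E|\le C\mu^4$. Also $|u_i|\le\theta\log(1/\chi_i)\le\mu^4$. Hence $|\partial_if(x)|\le C\mu^4$ for $i\in\mathcal I$.

Rounding the other coordinates moves $x$ by at most $C\mu^4$. If $\mathcal I=\emptyset$, this proves (a). Otherwise put $G=\gamma\sum_{i\in\mathcal I}p_i^2\ge U^{-3}$. The Hessian of $f|_{\mathcal F}$ is $\gamma p_{\mathcal I}p_{\mathcal I}^\top-\mu I$. Its eigenvalues are $G-\mu$, and $-\mu$ with multiplicity $|\mathcal I|-1$. Its inverse has norm at most $1/\mu$, and (a) follows.

*(b)* Let $o\in\mathcal F$ have $o_i=\frac12$ for $i\in\mathcal I$, and put $g=\nabla F(o)$. For $i\in\mathcal I$, stationarity reads
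$$\partial_iF(\bar x)=c_i+\gamma p_i(p^\top\bar x-P_r)=\mu\big(\bar x_i-\tfrac12\big).\tag{9}$$
The ratios $c_i/p_i$, $i\in\mathcal I$, therefore differ by at most $C\mu$, and by (S1) they are equal. So $g_i=\varrho p_i$ on $\mathcal I$ for a common $\varrho$ with $|\varrho|\le C$. Solving (9) gives
$$\bar x_i=\frac12-\frac{g_i}{G-\mu},\qquad i\in\mathcal I .$$

If $2|g_i|\ge G$, then $\bar x_i$ lies at distance at least $\mu/(2G)$ from $[0,1]$, which contradicts (a). Thus $2|g_i|\le G-1/U$ by (S2), and $|\bar x_i-\frac12|\le\frac12-\frac1{4UG}$. Together with (a), this proves (b).

*(c)* Let $i\notin\mathcal I$ and $s=1-2o_i\in\{\pm1\}$. By (a), it is enough to bound $|\partial_if(\bar x)|$ from below.

If $\mathcal I=\emptyset$, then $\partial_if(\bar x)=g_i+s\mu/2$. By (S2), either $g_i=0$ or $|g_i|\ge1/(2U)$, so the modulus is at least $\mu/2$.

If $\mathcal I\neq\emptyset$, then
$$\partial_if(\bar x)=(g_i-\varrho p_i)-\frac{\mu\varrho p_i}{G-\mu}+\frac{s\mu}2 .$$
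The first term equals $p_i(c_i/p_i-c_j/p_j)$ for $j\in\mathcal I$. If it is nonzero, its modulus is at least $U^{-2}$, and it dominates the other terms. If it is zero, then
$$\partial_if(\bar x)=\frac{s\mu\,(G-2sg_i-\mu)}{2(G-\mu)} .$$
The number $G-2sg_i$ is one of $G\pm2|g_i|$. By (S2) and $G\ge U^{-3}$, it is zero or has modulus at least $U^{-3}$. In either case $|G-2sg_i-\mu|\ge\mu$, so $|\partial_if(\bar x)|\ge\mu^2/(2G)$. ∎

**Proof of Lemma 8.** The map $(x,y)\mapsto(x,\Pi\sigma)$ is a linear isomorphism from $\mathbb R^n\times\mathcal Y$ to $\mathbb R^n\times\mathbf 1^\perp$. By (3), it therefore suffices to study $E$.

A critical point is quiet and satisfies $u=-\nabla f$. For $i\notin\mathcal I$, Lemma 7(c) gives
$$\frac\theta{\chi_i}=\theta\big(2+2\cosh(u_i/\theta)\big)\ge\frac{u_i^2}\theta\ge\frac{\mu^4}{C\theta}.$$
So the block of (2) on the complement of $\mathcal I$ is positive definite, with inverse of norm at most $C\theta/\mu^4$. Its Schur complement differs from $\gamma p_{\mathcal I}p_{\mathcal I}^\top-\mu I$ by at most $C\theta/\mu^4<\mu/2$ in norm. This gives nonsingularity and the stated count.

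Critical points are thus isolated. They lie in the compact set $\{\|u\|\le C,\ \Pi\sigma=0\}$, so there are finitely many. ∎

**Proof of Lemma 9.** Use the notation of Lemma 7, and let $q=\min_{\mathcal F}F\in\mathcal V$. If $\mathcal I=\emptyset$, then $F(\bar x)=q$. If $\mathcal I=\{j\}$, then (9) gives
$$0\le F(\bar x)-q=\frac{(\partial_jF(\bar x))^2}{2\gamma p_j^2}\le C\mu^2 .$$
By (6) and Lemma 7(a), $q\le F^\circ+C\mu$. Since $F^\circ\in\mathcal V$, (S3) forces $q\le F^\circ$. Consequently
$$\widetilde E(z)\le f(\bar x)+C\mu^3\le F^\circ+|\mathcal I|\mu/8+C\mu^2 .$$

Using $f(x')\le\widetilde E(z')+n\theta$, we obtain
$$F(x')-F^\circ+\frac\mu2\phi(x')\le\frac{|\mathcal I|\mu}8+C\mu^2 .$$
Thus $\phi(x')\le|\mathcal I|/4+C\mu$. This proves the last claim of the lemma, and it gives $\|\hat x'-x'\|_1\le\frac12+C\mu$.

Both terms of (1) are at most $\mu$ at $x'$. When $x_i^\circ$ is binary, $|\hat x_i'-x_i^\circ|\le2|x_i'-x_i^\circ|$. So the first term of (1) is at most $2\mu$ at $\hat x'$, and
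$$|p^\top(\hat x'-x^\circ)|\le\bar p/2+C\sqrt\mu .$$
It follows that $F(\hat x')-F^\star\le\gamma\bar p^2/8+C\sqrt\mu$, and (S3) removes the last term.

Now suppose all $|p_i|=\bar p$, and let $v$ solve $\mathcal P1$. The number $p^\top(v-\hat x')$ is a multiple of $\bar p$. Hence either $p^\top v=p^\top\hat x'$ or $|p^\top(v-x^\circ)|\ge\bar p/2-C\sqrt\mu$. In both cases (1) gives $F(\hat x')\le F(v)+C\sqrt\mu$, and (S3) gives $F(\hat x')=F^\star$. ∎

**Proof of Lemma 10.** Fix $t$, and let $s\in[0,t]$ denote time.

*Step 1: an auxiliary map.* Introduce the coordinates
$$\eta_i=\int_{1/2}^{x_i}\frac{d\nu}{w_i(\nu)}\quad(1\le i\le n),\qquad\eta_y=y/\alpha .$$
This is a $C^1$ change of variables with $dz=M\,d\eta$. The dynamics become $\dot\eta=-\nabla\widetilde E(z(\eta))$, whose right side is $C^1$. Solutions are therefore $C^1$ in $v=(\eta_1(0),\dots,\eta_n(0))$, which we identify with $x(0)$.

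With $D=\sqrt{n\gamma}\,[P\ \ K]$, we have
$$\dot\eta=(\mu x-u,\,0)-D^\top Dz+\text{const}.$$
Define $\zeta,\omega\in\mathbb R^n$ by
$$\dot\zeta=\mu x-u,\quad\zeta(0)=v,\qquad\dot\omega=Dz,\quad\omega(0)=0 .$$
We will show that $v\mapsto\zeta(t)$ is injective on $\mathcal A_t$, and bound its Jacobian from below.

Fix a reference trajectory starting in $\mathcal A_t$. A *variation* $\Delta$ is either the difference between another trajectory from $\mathcal B$ and the reference, or the derivative of the reference with respect to $v$ in a nonzero direction. Since $y(0)$ is fixed, every variation satisfies
$$\Delta\eta=(\Delta\zeta,0)-D^\top\Delta\omega .\tag{10}$$
Put $\pi=\Delta\eta^\top\Delta z$. Each summand of $\pi$ is nonnegative, because each coordinate of $z$ increases with the corresponding coordinate of $\eta$. By (5), $dx_i/d\eta_i\le C$ and $du_i/d\eta_i=\theta w_i/\chi_i\le C\theta$. Hence
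$$\|\Delta x\|^2\le C\pi,\qquad\|\Delta u\|\le C\theta\|\Delta\eta\| .\tag{11}$$

Let $\mathcal T\subset[0,t]$ consist of the times that precede $t_0$ or at which the reference is not quiet. By Lemma 5, its measure is at most $t_1:=t_0+C\mu^{-16}\le C_\mu$.

*Step 2: dissipation outside $\mathcal T$.* We claim that
$$s\notin\mathcal T\ \text{ and }\ \|\Delta\zeta\|^2\le4\mu\|\Delta\omega\|^2\quad\Longrightarrow\quad\pi\ge\|\Delta\omega\|^2/C .\tag{12}$$
Write $\Delta\omega=\bar\omega\mathbf 1+\Pi\Delta\omega$. If $\|\Pi\Delta\omega\|\ge|\bar\omega|/4$, then (10) gives
$$\pi\ge\alpha\|\Delta\eta_y\|^2=\alpha n\gamma\|K^\top\Delta\omega\|^2\ge\|\Delta\omega\|^2/C .$$

Otherwise $|\Delta\omega_i-\bar\omega|<|\bar\omega|/4$ and $|\Delta\zeta_i|\le C\sqrt\mu\,|\bar\omega|$ for all $i$. By (10), $\Delta\eta_i=\Delta\zeta_i-\sqrt{n\gamma}\,p_i\Delta\omega_i$. So all the numbers $p_i\Delta\eta_i$ have the sign of $-\bar\omega$, and $|\Delta\eta_i|\ge\|\Delta\omega\|/C$.

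By the definition of $\mathcal A_t$, the reference has an undecided agent $j$ at time $s$. Lemma 7(b) gives $\chi_j\ge1/C$. If $\Delta$ is a derivative, then $\Delta x_j=w_j\Delta\eta_j$ with $w_j\ge1/C$. If $\Delta$ is a difference, then all $p_i\Delta x_i$ have the same sign, so (6) for the two trajectories gives
$$|p_j\Delta x_j|\le|p^\top\Delta x|\le C\sqrt\mu .$$
Hence $w_j\ge1/C$ on the whole interval between the two values of $x_j$. In both cases $\pi\ge\Delta\eta_j\Delta x_j\ge|\Delta\eta_j|^2/C$, which proves (12).

*Step 3: an invariant cone.* For a constant $\beta\in(0,\mu/t_1]$ chosen below, define
$$\ell(s)=\mu+\beta\,\big|\mathcal T\cap[s,t]\big|\in[\mu,2\mu],\qquad J=\frac{\|\Delta\zeta\|^2}\ell-\|\Delta\omega\|^2,\qquad\xi=\frac{\Delta\zeta}\ell .$$
By (10), $\pi=\Delta\zeta^\top\Delta x-\Delta\omega^\top D\Delta z$. Differentiating $J$ therefore gives, for almost every $s$,
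$$\dot J=\beta\mathbf 1_{\mathcal T}\|\xi\|^2+2\pi-2(\ell-\mu)\xi^\top\Delta x-2\xi^\top\Delta u .$$

While $J\ge0$, (10) gives $\|\Delta\eta\|\le C\|\xi\|$. By (11), Young's inequality and $\ell-\mu\le\beta t_1$, there is $C_1=U^{O(1)}$, independent of $\beta$, such that
$$\dot J\ge\tfrac32\pi+\big(\beta\mathbf 1_{\mathcal T}-C_1\theta-C_1\beta^2t_1^2\big)\|\xi\|^2 .$$
Choose $\beta=2C_1\theta$. For large $k$, we have $\beta t_1\le\mu$ and $C_1\beta t_1^2\le\frac12$. Thus $\dot J\ge\frac32\pi$ on $\mathcal T$, and $\dot J\ge\frac32\pi-\beta\|\xi\|^2$ outside $\mathcal T$.

Outside $\mathcal T$ there are two cases.

- If $\|\Delta\zeta\|^2>4\mu\|\Delta\omega\|^2$, then $J\ge\mu\|\xi\|^2/2$, so $\beta\|\xi\|^2\le2\beta J/\mu$.
- Otherwise (12) gives $\|\xi\|^2\le C\pi/\mu$, so $\beta\|\xi\|^2\le\pi/2$.

With $\kappa=2\beta/\mu$, we conclude that
$$\dot J\ge\pi-\kappa J\tag{13}$$
almost everywhere while $J\ge0$. Since $J(0)>0$ and $\pi\ge0$, the function $J$ stays positive, and (13) holds almost everywhere on $[0,t]$. In particular $\Delta\zeta(t)\ne0$. Applied to differences, this shows that $v\mapsto\zeta(t)$ is injective on $\mathcal A_t$.

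*Step 4: growth of the Jacobian.* Let $Z,\Omega,\Xi$ be the Jacobians of $\zeta,\omega,\eta$ with respect to $v$, and put $\Gamma=Z^\top Z/\ell-\Omega^\top\Omega$. Applied to derivatives, Step 3 gives $\Gamma\succ0$ and $\dot\Gamma\succeq\Xi^\top M\Xi-\kappa\Gamma$. Hence
$$\frac d{ds}\log\det\Gamma\ge\operatorname{tr}(M\Xi\Gamma^{-1}\Xi^\top)-n\kappa ,$$
and the trace is nonnegative.

Suppose the reference is quiet with two undecided agents $i\neq j$. Put
$$h=p_je_i-p_ie_j,\qquad\psi=(h,-K^\dagger Ph).$$
Since $p^\top h=0$, we have $D\psi=0$, and (10) gives $\Xi^\top\psi=Z^\top h$. From $0\prec\Gamma\preceq Z^\top Z/\mu$, we see that $Z$ is invertible and $Z\Gamma^{-1}Z^\top\succeq\mu I$. Lemma 7(b) and (5) give $\psi^\top M^{-1}\psi\le C\|h\|^2$. The trace of a positive semidefinite matrix bounds its Rayleigh quotients, so
$$\operatorname{tr}(M\Xi\Gamma^{-1}\Xi^\top)\ge\frac{\psi^\top\Xi\Gamma^{-1}\Xi^\top\psi}{\psi^\top M^{-1}\psi}\ge\frac\mu C=:2\lambda .$$

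Now integrate, using $\Gamma(0)\succeq I/(2\mu)$ and $\Gamma(t)\preceq Z(t)^\top Z(t)/\mu$. For large $k$ we have $n\kappa\le\lambda$, and so
$$|\det Z(t)|\ge2^{-n/2}e^{\lambda\Theta(t)-\lambda t/2}\qquad\text{on }\mathcal A_t .\tag{14}$$

*Step 5: comparison of volumes.* By (5) and Lemma 5, $\|v\|\le C$ and $\|\dot\zeta\|\le C$. So $\zeta(t)$ lies in a fixed cube of side $C(1+t)$. Injectivity and the change of variables formula give
$$\int_{\mathcal A_t}|\det Z(t)|\,dv\le\big(C(1+t)\big)^n .$$
Since $w_i\le C$, the density of $v$ is at most $(C/r)^n$. Combining these bounds with (14) proves the lemma. ∎

**Proof of Theorem 11.** *(i)* By Lemma 5 and LaSalle's principle, the limit set of a trajectory is a nonempty connected set of critical points. By Lemma 8, it is a single point. A local minimizer is quiet, satisfies (6), and has $|\mathcal I|\le1$ by Lemma 8. Lemma 9 with $z'=z$ shows that its rounding is near-optimal.

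*(ii)* By Lemma 8, we must exclude limits with $|\mathcal I|\ge2$. Consider a trajectory from $\mathcal B$ with such a limit. Lemma 7(b) gives $\chi_i\ge1/C$ at the limit for two agents. All sufficiently late times are therefore quiet with $|\mathcal I|\ge2$. Hence there is an integer $j$ with $\Theta(t)\ge t-j$ for all $t$.

This trajectory starts in every $\mathcal A_t$. Otherwise Lemmas 5 and 9 would give $\phi\le C\mu$ at the limit, contradicting $\chi_i\ge1/C$. For fixed $j$, Lemma 10 and Markov's inequality bound the probability of such trajectories by
$$\big(C(1+t)/r\big)^ne^{\lambda j-\lambda t/2}$$
for every $t$. Letting $t\to\infty$ and taking the union over $j$ proves (ii).

*(iii)* Suppose some time in $[t_0,t]$ is quiet with $|\mathcal I|\le1$. Then Lemmas 5 and 9 show that the rounding is near-optimal from that time on.

If there is no such time, then $x(0)\in\mathcal A_t$ and $\Theta(t)\ge t-t_1$, with $t_1$ as in the proof of Lemma 10. This event has probability at most
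$$\big(C(1+t)/r\big)^ne^{\lambda t_1-\lambda t/2}\le r^{-n}\exp\big(C_\mu-\lambda t/4\big).$$
Here we used $n\log(1+t)\le n\sqrt t\le\lambda t/4+n^2/\lambda$. Assumption 4 forces $r\le1$. The bound is therefore at most $\delta$ for $t=\mu^{-k}\log\frac3{r\delta}$, once $k$ is large. ∎

**Proof of Corollary 12.** For integer data, Lemma 3 provides a size $U=B^{O(1)}$ with $U\geq B$. Take $\mu=U^{-k}$ and $\theta=\mu^k$ in Theorem 11.

For real data, move each datum by at most $1/N$ to a multiple of $1/N$, keeping $p_i\ne0$ and $\gamma>0$. This changes $F$ on the cube, and also $\gamma\bar p^2/8$, by at most $B^{O(1)}/N$. Choose $N=\lceil B^{O(1)}/\epsilon\rceil$ so that these changes are at most $\epsilon/3$. Then apply Lemma 3 and Theorem 11 to the rounded instance. ∎
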